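# On the Price of Privacy in Linear Prediction: Risk Bounds, PAC-Bayes Bounds, and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly convex regularizer gives linear prediction a risk bound with no explicit dependence on the dimension. We determine how much of this survives under $(\varepsilon,\delta)$-differential privacy. For convex Lipschitz losses and any strongly convex regularizer in $\mathbb R^d$, we give a private learner with excess risk of order $n^{-1/2}+d^{1/6}(n\varepsilon)^{-2/3}$, in units of the usual complexity constant and up to a logarithm of $1/\delta$. Its output is a linear predictor, which may lie outside the constraint set. About $d^{1/4}$ examples therefore suffice, where the previous general bound required $\sqrt d$. We also construct regularizers for which no private learner beats the better of these two bounds by more than logarithmic factors, provided $\delta$ is somewhat below $1/n$. This settles the minimax rate, up to logarithms, in the worst case over regularizers. In the same sense, and over a wide range of accuracies, we determine the relative entropy that a PAC-Bayes analysis of linear prediction must pay, both for fixed priors and for distribution-dependent priors.

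## 1 Introduction

Support vector machines, logistic regression, boosting and trace-norm methods all fit a linear predictor while keeping a regularizer $F$ small. Kakade, Sridharan and Tewari [2008] showed that a single number controls the generalization of all such methods. Suppose the features have norm at most $X$, the regularizer is $\sigma$-strongly convex in the dual norm, and $0\le F\le W_*^2$ on the constraint set. For $1$-Lipschitz losses, empirical risk minimization then has excess risk

$$O\!\left(\frac{B}{\sqrt n}\right),\qquad B=\frac{XW_*}{\sqrt\sigma}. \tag{1}$$

They observed that the same $B$ controls online regret, and they derived a PAC-Bayes theorem as a special case.

Does $B$ also control how much a learner must reveal about its sample? If so, the PAC-Bayes theorem could in turn recover (1), and every strongly convex regularizer would come with a dimension-free private learner.

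In two familiar geometries this is close to the truth. For Euclidean linear prediction, private rates are dimension-free [Jain and Thakurta, 2014, Song et al., 2021, Arora et al., 2022]. Under $L_1$ constraints they are logarithmic in the dimension [Bassily et al., 2021]. For a general regularizer, the best bound we know of is due to Gopi et al. [2023]:

$$O\!\left(\frac{B}{\sqrt n}+\frac{B\sqrt{d\log(1/\delta)}}{n\varepsilon}\right). \tag{2}$$

It says nothing until $n$ reaches $\sqrt d$. The Gaussian-width bounds of Talwar et al. [2014] have the same threshold in the worst case. On the negative side, online and private learnability coincide for binary classes [Alon et al., 2019, Bun et al., 2020], but were recently separated for partial classes [arXiv:2612.36889]. Golowich [2021] gives a sufficient condition for real-valued classes. None of these results identifies the rate for linear prediction.

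We show that the correct threshold is $d^{1/4}$. For convex Lipschitz losses we obtain the following.

- **Risk bounds.** For every strongly convex regularizer, the privacy term in (2) can be replaced by $B\big(\sqrt d\log(1/\delta)/(n\varepsilon)^2\big)^{1/3}$. The learner solves logarithmically many regularized problems. Its output may leave the constraint set.
- **Lower bounds.** For large $d$ and $\delta\le c/(n\log^2d)$, there are regularizers for which the smaller of the two privacy terms is necessary, up to logarithmic factors and up to the trivial bound $O(B)$. This holds even if the learner may output an arbitrary function.
- **Margin bounds.** At fixed accuracy, privacy level and normalized margin, $O(d^{1/4})$ examples suffice for private classification in any such geometry.
- **PAC-Bayes bounds.** Consider excess risk of order $\alpha B$, with $d^{-1/2}\le\alpha\le c/\log^2 d$ and $n\ge\alpha^{-2}$. In the worst case, the relative entropy required is $\tilde\Theta(\sqrt d/\alpha)$ for a fixed prior and $\tilde\Theta(\sqrt d/(\alpha^3n))$ for the best distribution-dependent prior.

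Earlier obstructions to information-based bounds concern thresholds [Bassily et al., 2018, Livni and Moran, 2020] or general convex optimization [Livni, 2023]. Feldman and Xiao [2015] separated online learning from pure private learning through one-way communication. Feldman et al. [2025] proved memorization bounds that decay like $1/n$ for certain cluster models. Our hard problems are linear classes in which (1) holds and $B$ is only polylogarithmically larger than the margin.

## 2 Preliminaries

We absorb $X$ and $\sigma$ by rescaling. A *linear problem in $\mathbb R^d$ with complexity $B$* consists of:

- a norm $\|\cdot\|$, whose unit ball $\mathcal X$ contains the features, with dual norm $\|\cdot\|_*$;
- a compact convex set $\mathcal W$ and a lower semicontinuous $F:\mathcal W\to[0,B^2]$ that is $1$-strongly convex, meaning that for $v,w\in\mathcal W$ and $a\in[0,1]$,
$$F(av+(1-a)w)\le aF(v)+(1-a)F(w)-\tfrac12a(1-a)\|v-w\|_*^2;$$
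- a nonnegative loss $\ell(\cdot,y)$ that is convex and $1$-Lipschitz for every label $y$.

A learner receives a sample $S$ of $n$ independent examples from a distribution $P$ with $\mathbb E\,\ell(0,y)<\infty$. It returns a function $f:\mathcal X\to\mathbb R$. Write $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$, write $\hat{\mathcal L}$ for the empirical version, and identify $w$ with $\langle w,\cdot\rangle$. The *excess risk* is $\mathbb E\,\mathcal L(f)-\min_{\mathcal W}\mathcal L$. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive universal constants.

For fixed $x_i$ and independent $\xi_i$ of mean zero and variance one, the argument of Kakade et al. [2008] gives

$$\mathbb E\sup_{w\in\mathcal W}\Big\langle w,\sum_i\xi_ix_i\Big\rangle\le B\Big(2\sum_i\|x_i\|^2\Big)^{1/2}. \tag{3}$$

Indeed, the conjugate $F^*$ is $1$-smooth and $F^*(0)\le0$, so $\mathbb EF^*(\lambda\sum_i\xi_ix_i)\le\frac{\lambda^2}2\sum_i\|x_i\|^2$. Fenchel's inequality and the best $\lambda$ give (3). By symmetrization and contraction,

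$$\mathbb E\sup_{\mathcal W}(\mathcal L-\hat{\mathcal L})\le 2\sqrt2\,B/\sqrt n\le 3B/\sqrt n. \tag{4}$$

Two samples are *neighbors* if they differ in one example. A learner is *$(\varepsilon,\delta)$-private* if its output laws $Q,Q'$ on any two neighbors satisfy $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$. It is *$\rho$-zCDP* if their Rényi divergence of each order $a>1$ is at most $a\rho$.

We use three facts from Bun and Steinke [2016]:

- Adding $N(0,\tau^2I)$ to a statistic that moves by at most $\Delta$ in Euclidean norm between neighbors is $\Delta^2/(2\tau^2)$-zCDP.
- The parameters $\rho$ add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy. Thus $\rho=\varepsilon^2/(9\log(1/\delta))$ gives $(\varepsilon,\delta)$-privacy when $\varepsilon\le1$ and $\delta\le1/2$.

The precise form of (2) is that every linear problem has an $(\varepsilon,\delta)$-private learner with that excess risk, for $\varepsilon\le1$ and $\delta\le1/4$ [Gopi et al., 2023].

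## 3 Private Learning of Linear Function Classes

**Theorem 1.** *(Upper Bound) For every linear problem in $\mathbb R^d$ with complexity $B$, and every $n$ and $\rho>0$, there is a $\rho$-zCDP learner that outputs a vector in $\mathbb R^d$ and whose excess risk on every distribution is at most*

$$\frac{3B}{\sqrt n}+10B\left(\frac{\sqrt d}{\rho n^2}\right)^{1/3}.$$

To state the converse, define

$$\phi_d(m)=\min\left\{1,\ \Big(\frac{\sqrt d}{m^2}\Big)^{1/3},\ \frac{\sqrt d}{m}\right\}.$$

The middle term is the smallest when $d^{1/4}\le m\le d$.

**Theorem 2.** *(Lower Bound) There are constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $n\ge1$, $0<\varepsilon\le1$ and $\delta\le c/(n\log^2d)$. There is a linear problem in $\mathbb R^d$, with some complexity $B>0$, on which every $(\varepsilon,\delta)$-private learner has excess risk at least*

$$\frac{cB}{\log^3d}\,\phi_d(n\varepsilon)$$

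*for some distribution.*

### 3.1 Examples

**(1) $L_p/L_q$ norms.** Let $\|x\|_p\le1$ and $\|w\|_q\le1$, where $2\le p<\infty$ and $1/p+1/q=1$. The choice $F=\|w\|_q^2/(2(q-1))$ gives $B^2=(p-1)/2$. For fixed $p$, accuracy and privacy, Theorem 1 needs $O(d^{1/4})$ examples.

**(2) Matrix entropy.** Let $\mathcal W$ be the $m\times m$ positive semidefinite matrices of trace one, and let the features be symmetric with spectral norm at most one. Shifted negative von Neumann entropy gives $B^2=O(\log m)$ [Kakade et al., 2012]. Theorem 1 needs $\tilde O(\sqrt m)$ examples, while (2) needs $\tilde O(m)$.

**(3) Bregman balls.** The divergence of $F$ from a fixed point is as strongly convex as $F$. So Theorem 1 applies to the set where this divergence is at most $B^2$.

Particular geometries can have better rates, as the Euclidean case shows. Theorem 2 says that, apart from logarithms, no better rate follows from strong convexity alone.

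### 3.2 Proof of the Upper Bound

The learner combines output perturbation [Chaudhuri et al., 2011], iterative localization [Feldman et al., 2020] and denoising by projection [Nikolov et al., 2013]. Like Jain and Thakurta [2014], we use the fact that long Gaussian noise vectors can have a small effect on each prediction. The improvement comes from using two regularizers at once.

**Lemma 3.** *Fix $\lambda,\mu>0$ and $v\in\mathbb R^d$. Between neighboring samples, the minimizer over $\mathcal W$ of*

$$\hat{\mathcal L}(w)+\lambda F(w)+\frac\mu2|w-v|^2 \tag{5}$$

*moves by at most $1/(n\sqrt{\lambda\mu})$ in Euclidean norm.*

*Proof.* Let $\Delta$ be the difference of the two minimizers. Each objective increases by at least $\frac\lambda2\|\Delta\|_*^2+\frac\mu2|\Delta|^2$ on moving from its own minimizer to the other. When we add these two inequalities, only the losses on the changed example remain. Therefore

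$$\lambda\|\Delta\|_*^2+\mu|\Delta|^2\le\frac2n\|\Delta\|_*.$$

Since $2a/n-\lambda a^2\le1/(\lambda n^2)$ for all $a$, the claim follows. □

With the Euclidean penalty alone, the usual sensitivity bound scales as $1/\mu$. The presence of $F$ improves this to $1/\sqrt\mu$, which lets us use a very weak Euclidean penalty.

*Proof of Theorem 1.* Choose coordinates in which the ellipsoid of least volume containing $\mathcal X$ is the Euclidean unit ball, transforming $w$ so that predictions are unchanged. By John's theorem [Ball, 1997], there are $x_i\in\mathcal X$ and $c_i>0$ with $\sum_ic_ix_ix_i^\top=I$ and $\sum_ic_i=d$.

Put $\omega=B\sqrt{2d}$. A standard Gaussian vector $g$ can be written as $\sum_i\xi_i\sqrt{c_i}\,x_i$, so (3) gives

$$\mathbb E\sup_{w\in\mathcal W}\langle g,w\rangle\le\omega. \tag{6}$$

Also $|w|^2\le d\|w\|_*^2$, and strong convexity at a midpoint gives $\|v-w\|_*^2\le8B^2$ on $\mathcal W$. The Euclidean diameter of $\mathcal W$ is thus at most $2\omega$.

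Set

$$\tau=\Big(\frac{B^2\omega}{2\rho n^2}\Big)^{1/3},\qquad\lambda=\frac{\tau}{B^2},\qquad\mu_j=\frac{2}{8^j\omega},\qquad\tau_j=4^j\tau.$$

Let $K\ge0$ be the least integer with $8^K\ge4\omega/\tau$, and fix any $v_K\in\mathcal W$. For $j=K,K-1,\dots,0$, the learner does the following.

1. Let $w_j$ minimize (5) with $\mu=\mu_j$ and $v=v_j$.
2. Let $z_j=w_j+\tau_jg_j$, where $g_j$ is a fresh standard Gaussian vector.
3. Let $v_{j-1}$ be the Euclidean projection of $z_j$ onto $\mathcal W$.

The output is $z_0$.

*Privacy.* The center $v_j$ depends only on earlier releases. By Lemma 3, the release of $z_j$ costs

$$\frac1{2n^2\lambda\mu_j\tau_j^2}=2^{-j-1}\rho.$$

These costs sum to at most $\rho$.

*Accuracy.* The projection satisfies $\langle z_j-v_{j-1},w_j-v_{j-1}\rangle\le0$. Hence $|w_j-v_{j-1}|^2\le\tau_j\langle g_j,v_{j-1}-w_j\rangle$. As $g_j$ is independent of $w_j$, (6) gives

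$$\mathbb E|w_j-v_{j-1}|^2\le\tau_j\omega.$$

Let $R=\hat{\mathcal L}+\lambda F$. For $j<K$, comparing $w_j$ with the feasible point $w_{j+1}$ gives

$$\mathbb ER(w_j)\le\mathbb ER(w_{j+1})+\tfrac12\mu_j\tau_{j+1}\omega=\mathbb ER(w_{j+1})+4\cdot2^{-j}\tau.$$

In the first stage, comparing with a population minimizer gives

$$\mathbb ER(w_K)\le\min_{\mathcal W}\mathcal L+\lambda B^2+2\mu_K\omega^2\le\min_{\mathcal W}\mathcal L+2\tau.$$

Summing, $\mathbb E\hat{\mathcal L}(w_0)\le\min_{\mathcal W}\mathcal L+10\tau$. Since $w_0\in\mathcal W$, passing from $\hat{\mathcal L}$ to $\mathcal L$ costs at most $3B/\sqrt n$ by (4). Since $|x|\le1$, replacing $w_0$ by $z_0$ costs at most $\tau\,\mathbb E|\langle g_0,x\rangle|\le\tau$. Finally, $11\tau\le10B(\sqrt d/(\rho n^2))^{1/3}$. □

### 3.3 Proof of the Lower Bound

We need a class that has a good regularizer, yet in which any one predictor is useful for very few targets. The regularizer comes from a general fact about random features.

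**Lemma 4.** *Let $V=-V$ be a finite set of Euclidean unit vectors in $\mathbb R^D$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors with $N\ge D$, and let $H\ge\max\{\log|V|,\log2N,10\}$. With probability at least $3/4$, there is a lower semicontinuous function*

$$F:\operatorname{conv}V\to[0,\ CH\log^3(DH)]$$

*that is $1$-strongly convex with respect to the norm $\max_j|\langle w,g_j\rangle|$.*

Thus even exponentially many random features admit a regularizer with $B$ of order $\sqrt H$, up to logarithms. We apply this to the words of a code whose bits are sparse parities. Sparsity makes nearby messages have nearby codewords, while limited independence of the bits defeats every fixed predictor.

Let $t_0$ be a large constant. For an integer $t\ge t_0$, put $p=\lceil48t\log t\rceil$ and $s=\sqrt t/100$.

**Lemma 5.** *In $\mathbb R^{t^2}$ there are unit vectors $w_u$ indexed by $u\in\{\pm1\}^p$, spanning vectors $g_1,\dots,g_N$, and distributions $P_u$ on $\{g_1,\dots,g_N\}\times\{\pm1\}$ with the following properties.*

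*(a) The set $\mathcal W_0=\operatorname{conv}\{\pm w_u\}$ carries a lower semicontinuous $F_0$ with values in $[0,Ct\log^4t]$ that is $1$-strongly convex with respect to $\max_j|\langle w,g_j\rangle|$.*

*(b) If random $u,v$ disagree in each coordinate with probability at most $q$, then $\mathbb E[1-\langle w_u,w_v\rangle]\le28q\log t$.*

*(c) For all $u,v$, we have $\mathbb E_{P_u}(s-y\langle w_v,x\rangle)_+\le2s(1-\langle w_u,w_v\rangle)+1$.*

*(d) For each $h:\{g_j\}\to\{\pm1\}$, at most an $e^{-t}$ fraction of the $u$ satisfy $\mathbb E_{P_u}[yh(x)]\ge1/16$.*

Both lemmas are proved in the Appendix.

**The hard problem.** Fix $t_0\le t\le\sqrt d$, and let $k=\lfloor d/t^2\rfloor$. Take $k$ blocks of $t^2$ coordinates. Let $\mathcal X$ be the symmetric convex hull of the copies of the $g_j$ in each block, together with the basis vectors of any leftover coordinates. Weights vanish on the leftover coordinates. Set

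$$\mathcal W=k^{-1/2}\,\mathcal W_0^k,\qquad F(w)=\frac1k\sum_{r=1}^kF_0(\sqrt k\,w^{(r)}).$$

On such weights, $\|w\|_*^2$ is the largest squared block norm, which is at most their sum. So $F$ is $1$-strongly convex, and we may take $B=C\sqrt t\log^2t$. The labels lie in $\{-1,0,1\}$, and the loss is

$$\ell(a,y)=(b|y|-ya)_+,\qquad b=s/\sqrt k.$$

**The hard distributions.** Fix $\beta\in(0,1]$ and $\eta=1/(1000\log t)$. Draw $\psi=(\psi_1,\dots,\psi_k)$ with independent standard Gaussian $\psi_r\in\mathbb R^p$. An example from $P_\psi$ is $(0,0)$ with probability $1-\beta$. Otherwise it is generated as follows.

1. Choose a uniform block $r$ and a standard Gaussian $\xi\in\mathbb R^p$.
2. Set $u=\operatorname{sign}(\psi_r+\eta\xi)$ and draw $(x,y)\sim P_u$.
3. Place $x$ in block $r$.

Given the learner's output $f$, clip $f/b$ to $[-1,1]$ and round it without bias to a sign at each of the $kN$ feature points. Call the result $h=(h_1,\dots,h_k)$. It takes finitely many values. Let $q_h(\psi)$ be the probability of the value $h$ given $\psi$, and define

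$$J=\sum_{r=1}^k\mathbb E_\psi\sum_h|\nabla_{\psi_r}q_h(\psi)|.$$

Let $A_{h,r}(\psi_r)$ be the expectation of $yh_r(x)$ on an example from block $r$, and let $G_{h,r}=\{A_{h,r}>1/8\}\subset\mathbb R^p$. Write $\Gamma$ for the standard Gaussian measure.

The value $A_{h,r}(\psi_r)$ is at most $1/16$ plus the conditional probability that $u$ lies in the exceptional set of Lemma 5(d). Since $u$ is marginally uniform, Markov's inequality gives

$$\Gamma(G_{h,r})\le16e^{-t}. \tag{7}$$

**Lemma 6.** *If a learner has excess risk at most $\beta b/2$ on every $P_\psi$, then*

$$\sum_r\Pr(\psi_r\in G_{h,r})\ge\frac{5k}{16}\qquad\text{and}\qquad J\ge c_1k\sqrt t,$$

*where $c_1>0$ is universal.*

*Proof.* Consider the comparator whose $r$th block is $w_{\operatorname{sign}\psi_r}/\sqrt k$. Each coordinate of $u$ differs from that of $\operatorname{sign}\psi_r$ with probability $\arctan(\eta)/\pi\le\eta/\pi$. By Lemma 5(b,c), the comparator's risk, averaged over $\psi$, is at most $\beta(0.02s+1)/\sqrt k\le\beta b/16$.

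The learner's average risk is at least $\beta b\big(1-\frac1k\sum_r\mathbb EA_{h,r}(\psi_r)\big)$. Hence $\frac1k\sum_r\mathbb EA_{h,r}(\psi_r)\ge7/16$. The first claim follows from $A_{h,r}\le1/8+\mathbf 1_{G_{h,r}}$.

For the second claim we use Gaussian isoperimetry [Ledoux and Talagrand, 1991]: a set of measure $a\le1/2$ has Gaussian perimeter at least $ca\sqrt{\log(1/a)}$. Let $\zeta=4e^{-t/2}$, let $\Gamma(G)\le\zeta^2$, and let $q\ge0$ be smooth and bounded.

Consider a level set $E=\{q>z\}$. If $\Gamma(E)\le\zeta$, then $\Gamma(E)$ is at most $C/\sqrt t$ times the perimeter of $E$. Otherwise $\Gamma(E\cap G)\le\zeta\,\Gamma(E)$. Integrating over $z$ with the coarea formula gives

$$\int_Gq\,d\Gamma\le\frac C{\sqrt t}\int|\nabla q|\,d\Gamma+\zeta\int q\,d\Gamma.$$

Apply this to $q_h$ as a function of $\psi_r$, with $G=G_{h,r}$. Average over the other blocks, and sum over $h$ and $r$. The result is $5k/16\le CJ/\sqrt t+k\zeta$, which proves the claim. □

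Privacy bounds $J$ from above. This step is a form of the fingerprinting, or score, argument [Bun et al., 2014, Cai et al., 2023].

*Proof of Theorem 2.* Let $r_i$ and $\xi_i$ be the block and noise of example $i$, with $r_i=0$ for a null example. Differentiating the Gaussian density shows that $q_h$ is smooth, and that

$$\nabla_{\psi_r}q_h(\psi)=\frac1\eta\,\mathbb E\Big[\mathbf 1\{\text{output}=h\}\sum_{i:r_i=r}\xi_i\ \Big|\ \psi\Big]. \tag{8}$$

Fix $\psi$, $i$ and $r$. Let $q'_h(\xi)$ be the output law conditioned also on $r_i=r$ and $\xi_i=\xi$. This conditioning affects only one example, so $q'(\xi)$ and $q$ satisfy the privacy inequality in both directions. Clipping $q'_h(\xi)$ to $[e^{-\varepsilon}q_h,e^\varepsilon q_h]$ gives a decomposition

$$q'_h(\xi)=q_h\,(1+a_h(\xi))+e_h(\xi),\qquad|a_h(\xi)|\le2\varepsilon,\qquad\sum_h|e_h(\xi)|\le2\delta.$$

Testing against unit vectors shows that $|\mathbb E\,\xi a_h(\xi)|\le2\varepsilon$. Also $\mathbb E\xi=0$ and $\mathbb E|\xi|\le\sqrt p$. Therefore $\sum_h|\mathbb E\,\xi q'_h(\xi)|\le2\varepsilon+2\delta\sqrt p$. Since $\Pr(r_i=r)=\beta/k$, (8) yields

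$$J\le\frac{2\beta n}{\eta}\,(\varepsilon+\delta\sqrt p).$$

Take $\beta=\min\{1,\ c_2k\sqrt t/(n\varepsilon\log d)\}$. If $c_2$ and the constant in the hypothesis on $\delta$ are small enough, then $J<c_1k\sqrt t$. By Lemma 6, on some $P_\psi$ the excess risk exceeds

$$\frac{\beta b}2\ \ge\ \frac{cB}{\log^3d}\,\min\Big\{\frac t{\sqrt d},\ \frac{\sqrt d}{n\varepsilon\sqrt t}\Big\}.$$

Here we used $d/(2t^2)\le k\le d/t^2$.

Let $t$ be the integer in $[t_0,\sqrt d]$ closest to $t_*=(d/(n\varepsilon))^{2/3}$. If $t_*$ lies in this interval, both terms of the minimum are of order $(\sqrt d/(n\varepsilon)^2)^{1/3}$. If $t_*>\sqrt d$, both are at least a constant. If $t_*<t_0$, both are at least a constant times $\sqrt d/(n\varepsilon)$. □

## 4 Corollaries

### 4.1 Risk Bounds

For each linear problem, take the minimax excess risk of $(\varepsilon,\delta)$-private learners and divide it by $B$. Let $\mathcal M(n,d,\varepsilon,\delta)$ be the supremum of this ratio over linear problems in $\mathbb R^d$.

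**Corollary 7.** *Under the conditions of Theorem 2, and with $\delta>0$,*

$$c\left(\frac1{\sqrt n}+\frac{\phi_d(n\varepsilon)}{\log^3d}\right)\le\mathcal M(n,d,\varepsilon,\delta)\le C\left(\frac1{\sqrt n}+\phi_d\Big(\frac{n\varepsilon}{\sqrt{\log(1/\delta)}}\Big)\right).$$

*Proof.* The three branches of the upper bound come from a fixed point of $\mathcal W$, from Theorem 1, and from (2).

For the lower bound, combine Theorem 2 with the usual two-point argument in one coordinate. Take $\mathcal W=[-1,1]$, $x=1$, absolute loss, and labels $\pm1$ with mean $\pm1/(4\sqrt n)$. The two sample laws are within total variation $1/2$, so one of them forces excess risk at least $1/(8\sqrt n)$. □

### 4.2 Margin Bounds

**Corollary 8.** *Let $\mathcal X$, $\mathcal W$ and $F$ be as in a linear problem with complexity $B$, and let $\gamma,\rho>0$. There is a $\rho$-zCDP learner whose output $\hat w$ satisfies, for every distribution with labels $\pm1$,*

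$$\Pr(y\langle\hat w,x\rangle\le0)\le\min_{w\in\mathcal W}\mathbb E\Big(1-\frac{y\langle w,x\rangle}\gamma\Big)_++\frac B\gamma\left(\frac3{\sqrt n}+10\Big(\frac{\sqrt d}{\rho n^2}\Big)^{1/3}\right).$$

*The probability is over the sample, the learner and a fresh example.*

*Proof.* Apply Theorem 1 to the loss $(\gamma-ya)_+$, which is at least $\gamma$ on every mistake. □

### 4.3 PAC-Bayes Bounds

A randomized learner maps $S$ to a posterior $Q_S$ over predictors. A PAC-Bayes bound charges it according to $\mathrm{KL}(Q_S\|\Pi)/n$, where the prior $\Pi$ does not depend on $S$. If $\Pi$ may depend on the distribution, the smallest expected divergence is the mutual information $I(S;f)$.

**Corollary 9.** *(PAC-Bayes) For every linear problem in $\mathbb R^d$ with complexity $B$, and every $\alpha>0$, each of the following can be achieved on all distributions by a learner with excess risk at most $3B/\sqrt n+10\alpha B$:*

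$$\mathrm{KL}(Q_S\|\Pi)\le\frac{\sqrt{2d}}\alpha\ \text{ for one fixed prior }\Pi;\qquad\qquad I(S;f)\le\frac{\sqrt d}{\alpha^3n}.$$

*Conversely, let $d\ge d_0$ and $d^{-1/2}\le\alpha\le c/\log^2d$. There is a linear problem in $\mathbb R^d$ on which every learner with excess risk at most $\alpha B$ for all distributions satisfies*

$$\sup_P\mathbb E\,\mathrm{KL}(Q_S\|\Pi)\ge\frac{c\sqrt d}{\alpha\log^2d}\ \text{ for every prior }\Pi,\qquad\sup_PI(S;f)\ge\frac{c\sqrt d}{\alpha^3n\log^8d}.$$

The proof is in the Appendix.

Take $\alpha$ of order $1/\log^2d$. By (4), empirical risk minimization reaches this accuracy from $O(\log^4d)$ examples. Yet a learner that reaches it can keep its expected divergence below $n$ only if $n\ge c\sqrt d$ for a fixed prior, or $n\ge cd^{1/4}/\log d$ for a distribution-dependent prior. In this sense the derivation of PAC-Bayes from strong convexity cannot be reversed. The statement does not cover priors built from part of the sample.

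## 5 Discussion: Relations to Online Learning

Kakade et al. [2008] found that one quantity, $B$, gives matching bounds for uniform convergence and for online regret. Privacy requires a second quantity, the dimension. At fixed privacy and excess risk $\alpha B$, Theorem 1 uses $O(\alpha^{-2}+d^{1/4}\alpha^{-3/2})$ examples. For $d^{-1/2}\le\alpha\le c/\log^3d$, the second term is necessary up to logarithms, under the condition on $\delta$ in Theorem 2.

This term is the geometric mean of two others. One is the online sample complexity $\alpha^{-2}$, and the other is the fixed-prior relative entropy $\sqrt d/\alpha$. The product $\lambda\mu$ in Lemma 3 reflects this. The regularizer that makes online learning possible also stabilizes the learner in the Euclidean geometry where noise is added.

It is essential that the output may leave $\mathcal W$. If it may not, the term $\sqrt d/(n\varepsilon)$ is necessary already for linear losses on the Euclidean ball [Bassily et al., 2014, 2019].

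Several questions remain open. Our bounds differ by logarithmic factors. The learner needs the smallest ellipsoid containing $\mathcal X$, which is explicit for $L_p$ balls but may be hard to compute in general. Finally, our hard set $\mathcal W$ is not a ball of the dual norm, and we do not know the worst-case exponent under that extra restriction.

## Appendix

***Proof of Lemma 4.*** Write $\|\theta\|_V=\max_{v\in V}\langle\theta,v\rangle$. This is a seminorm, and it is at most $|\theta|$.

With the $g_j$ fixed, a *walk* is a sum $M=\sum_{i\le T}\epsilon_ig_{j_i}$ of bounded length. Each sign $\epsilon_i$ is fair given the past, while the index $j_i$ and the decision to stop are determined by the past. We first bound walks, and then build $F$ from that bound. The passage from martingales to regularizers follows Pisier [1975] and Srebro et al. [2011]. Gaussian smoothing of regularizers also appears in Gatmiry et al. [2024].

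*Step 1: walks without repeated indices.* Define

$$\Psi(\theta)=\min_{z}\Big\{\log\sum_{v\in V}e^{\langle\theta-z,v\rangle}+\frac{|z|^2}{2H}\Big\}.$$

As a Moreau envelope, $\Psi$ is convex and has a $(1/H)$-Lipschitz gradient. Moreover $\Psi(0)\le H$ and $\Psi(\theta)\ge\|\theta\|_V-H/2$. Keeping $z$ at its optimal value for $\theta$ and applying Jensen's inequality gives $\mathbb E\Psi(\theta+\lambda g)\le\Psi(\theta)+\lambda^2/2$ for a standard Gaussian $g$.

Let $R_\theta(a)=\Psi(\theta+a)-\Psi(\theta)-\langle\nabla\Psi(\theta),a\rangle$. This function is nonnegative and has a $(1/H)$-Lipschitz gradient, so $|\nabla R_\theta|^2\le2R_\theta/H$. Consequently

$$Y=\lambda^{-1}\sqrt{2H\,R_\theta(\lambda g)}$$

is a $1$-Lipschitz function of $g$ with $\mathbb EY^2\le H$. Gaussian concentration gives $\Pr(Y>\sqrt H+a)\le e^{-a^2/2}$ for $a\ge0$. Hence $\mathbb Ee^{Y^2/8}\le2e^{H/4}$, uniformly in $\theta$.

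Fix $k\le N$, and set $\lambda=\sqrt{H/k}$. Fix $k$ distinct indices and $k$ signs, and put $\theta_i=\lambda\sum_{l\le i}\epsilon_lg_{j_l}$. Each increment is independent of the preceding ones. Applying the exponential moment bound successively gives

$$\sum_{i=1}^kR_{\theta_{i-1}}(\lambda\epsilon_ig_{j_i})\le12\lambda^2k, \tag{9}$$

except with probability $e^{-3Hk}(2e^{H/4})^k$. There are at most $e^{Hk}$ choices of indices and signs. So (9) holds for all choices and all $k$, except with probability $\sum_{k\ge1}(2e^{-7H/4})^k$.

In addition, $\max_j|g_j|\le\sqrt D+2\sqrt H$ except with probability $Ne^{-2H}$, and the $g_j$ span $\mathbb R^D$ almost surely. The failure probabilities total less than $1/4$. Fix $g_j$ with all these properties.

The terms of (9) are nonnegative, so it also holds for shorter sequences with the same $\lambda$. Now telescope $\Psi$ along a walk of at most $k$ steps with distinct indices. The linear terms have mean zero, so

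$$\mathbb E\|M\|_V\le\frac{3H}{2\lambda}+12\lambda k\le14\sqrt{Hk}. \tag{10}$$

The final bound also holds for $k>N$, since such a walk has at most $N$ steps. Taking $k=1$ gives $\|g_j\|_V\le14\sqrt H$.

*Step 2: arbitrary walks.* Let $m$ be the least power of two that is at least $(\sqrt D+2\sqrt H)^6$. We claim that every walk of at most $m$ steps satisfies

$$\mathbb E\|M\|_V\le L\sqrt m,\qquad L=C\sqrt H\log^{3/2}m. \tag{11}$$

Generate the signs in advance, so that the $r$th use of index $j$ reads an independent sign $\epsilon_{j,r}$. For $0\le l\le\log_2m$, call the uses $2^l\le r<2^{l+1}$ the *level-$l$ group* of $j$.

Fix $l$. Let $M_l$ be the part of $M$ that comes from level $l$, and let $Z_j$ be the sum of all $2^l$ signs in the group of $j$. Let $U$ be the set of indices whose group is entered, so $|U|\le m/2^l$. Unread signs are fair given the walk. By Jensen's inequality,

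$$\mathbb E\|M_l\|_V\le\mathbb E\Big\|\sum_{j\in U}Z_jg_j\Big\|_V.$$

Clip $Z_j$ to $[-z,z]$, where $z=2\sqrt{2^l\log m}$. By Hoeffding's inequality, this changes $Z_j$ by at most $2^{l+1}/m^2$ in expectation. The event $j\in U$ is independent of $Z_j$, so clipping costs at most $28\sqrt H/m$ in total.

Next round each clipped value, independently and without bias, to $z\epsilon'_j$ with $\epsilon'_j\in\{\pm1\}$. By Jensen's inequality, this can only increase the expected seminorm.

List $U$ in order of entry. Given the signs at all other levels and the groups already entered, together with their roundings, the next index to enter is determined, if there is one. Its sign $\epsilon'_j$ is still fair. So $\sum_{j\in U}\epsilon'_jg_j$ is a walk with distinct indices, and (10) gives

$$\mathbb E\|M_l\|_V\le28\sqrt{Hm\log m}+28\sqrt H/m.$$

Summing over $l$ proves (11).

*Step 3: the regularizer.* Put $a=m^{-1/2}$, and define

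$$\Phi(\theta)=\sup_{\text{walks}}\mathbb E\big[\|\theta+aM\|_V-La^2T\big].$$

Cutting a walk into segments of $m$ steps and applying (11) to each gives $\mathbb E\|aM\|_V\le L(1+a^2\,\mathbb ET)$. Hence $\|\theta\|_V\le\Phi(\theta)\le\|\theta\|_V+L$. The function $\Phi$ is convex and $1$-Lipschitz in the Euclidean norm. Considering walks that start with index $j$ shows that

$$\Phi(\theta+ag_j)+\Phi(\theta-ag_j)-2\Phi(\theta)\le2La^2. \tag{12}$$

Let $\tilde\Phi(\theta)=\mathbb E\Phi(\theta+g)$ for a standard Gaussian $g$. This function is smooth and convex, and it satisfies (12). Also $\tilde\Phi\ge\|\cdot\|_V$ and $\tilde\Phi(0)\le L+\sqrt{2H}$.

The third derivative of $\tilde\Phi$ along a unit vector $e$ equals $\mathbb E[\partial_e\Phi(\theta+g)(\langle g,e\rangle^2-1)]$, which is at most $\sqrt2$ in absolute value. Taylor's formula and (12) therefore give

$$g_j^\top\nabla^2\tilde\Phi(\theta)\,g_j\le2L+a|g_j|^3\le2L+1.$$

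The Hessian is positive semidefinite, so the same bound holds on all of $\operatorname{conv}\{\pm g_j\}$. Thus $\tilde\Phi$ is $(2L+1)$-smooth in the norm with this unit ball.

The conjugate of a convex $\kappa$-smooth function is $(1/\kappa)$-strongly convex in the dual norm [Kakade et al., 2012]. On $\operatorname{conv}V$ we have $-\tilde\Phi(0)\le\tilde\Phi^*\le0$. So $F=(2L+1)(\tilde\Phi^*+\tilde\Phi(0))$ has the required properties. □

***Proof of Lemma 5.*** Let $D=t^2$.

*The code.* We use a standard construction of limited independence from sparse parities; see Siegel [2004]. Form $T_1,\dots,T_D\subseteq[p]$ by including each element in each set independently with probability $1/(8t)$.

Among any $k\le4t$ of these sets, a given element appears exactly once with probability at least $k/(16t)$. Their symmetric difference is therefore empty with probability at most $e^{-pk/(16t)}\le t^{-3k}$. There are at most $t^{2k}$ choices of $k$ sets. So, except with probability $1/(t-1)$, no nonempty collection of at most $4t$ sets has empty symmetric difference. By Markov's inequality, the average size of the $T_e$ is at most $14\log t$ with probability at least $1/2$. Fix sets with both properties.

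Let $\chi_e(u)=\prod_{i\in T_e}u_i$ and $w_u=(\chi_e(u))_{e\le D}/t$. For uniform $u$, the signs $\chi_e(u)$ are fair and $4t$-wise independent. Part (b) follows from $\Pr(\chi_e(u)\ne\chi_e(v))\le q|T_e|$.

*The features.* Let $N=\lceil e^{2p}\rceil$, and draw $g_1,\dots,g_N$ as in Lemma 4. That lemma, with $H=3p$, gives (a) with probability at least $3/4$. Define

$$\Lambda_u(z)=e^{s\langle w_u,z\rangle-s^2/2},\qquad O_u(z)=\tfrac12\big(\Lambda_u(z)-\Lambda_u(-z)\big).$$

Here $\Lambda_u$ is the density of $N(sw_u,I)$ with respect to $N(0,I)$. For a standard Gaussian $z$,

$$\mathbb E\Lambda_u=1,\qquad\mathbb E\,O_uO_v=\sinh(s^2\langle w_u,w_v\rangle),$$

$$\mathbb E\,\Lambda_u(z)(s-\langle w_v,z\rangle)_+\le s(1-\langle w_u,w_v\rangle)+\tfrac12.$$

Since $\mathbb E\Lambda_u^4=e^{6s^2}$, each of these three integrands has second moment at most $e^t$.

Let $\hat{\mathbb E}$ denote the average over the $2N$ points $\pm g_j$. By Chebyshev's inequality, all three empirical averages are within $10^{-4}$ of their means for all $u,v$, except with probability $3\cdot4^p\cdot10^8e^t/N<1/4$. Fix $g_j$ for which this and (a) both hold. Define

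$$P_u(g_j,y)=\frac{\Lambda_u(yg_j)}{2N\,\hat{\mathbb E}\Lambda_u}.$$

Part (c) follows from the first and third estimates.

*Part (d).* We use hypercontractivity, in the manner of Gavinsky et al. [2007]. Suppose the set of $u$ in (d) has density greater than $e^{-t}$, and let $\pi$ be the uniform distribution on it. We have

$$\hat{\mathbb E}\Lambda_u\cdot\mathbb E_{P_u}[yh(x)]=\frac1N\sum_jh(g_j)O_u(g_j).$$

Averaging over $\pi$ and applying Cauchy–Schwarz in $j$ gives

$$\mathbb E_{u,v\sim\pi}\sinh(s^2\langle w_u,w_v\rangle)\ge\Big(\frac{1-10^{-4}}{16}\Big)^2-10^{-4}>0.003. \tag{13}$$

For $E\subseteq[D]$, let $\chi_E=\prod_{e\in E}\chi_e$. Put $m_k=\sum_{|E|=k}(\mathbb E_\pi\chi_E)^2$. We claim that $m_k\le(4et)^k$ for all $k\ge1$.

For $k>t$, this follows from $m_k\le\binom Dk\le(et)^k$.

For $k\le t$, let $f=\sum_{|E|=k}(\mathbb E_\pi\chi_E)\chi_E$ and $r=2\lceil t/k\rceil$. Since $rk\le4t$, the $r$th moment of $f$ under uniform $u$ is the same as for independent signs $\chi_e$. Bonami's inequality [O'Donnell, 2014] states that $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for a polynomial of degree $k$ in independent signs. Hence

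$$m_k=\mathbb E_\pi f\le e^{t/r}\|f\|_r\le e^{k/2}(4t)^{k/2}\sqrt{m_k},$$

which proves the claim.

Put $a=s^2/D=10^{-4}/t$. Expand the product $\prod_e(\cosh a+\chi_e(u)\chi_e(v)\sinh a)$ and keep its odd terms. This shows that the left side of (13) equals

$$(\cosh a)^D\sum_{k\text{ odd}}(\tanh a)^km_k\le e^{a^2D/2}\sum_{k\ge1}(4e\cdot10^{-4})^k<0.002.$$

This contradicts (13). □

***Proof of Corollary 9.***

*Upper bound for a fixed prior.* Use the coordinates of Section 3.2, and let $\tau=\alpha B$. Let $Q_S=N(\hat w,\tau^2I)$, where $\hat w$ minimizes $\hat{\mathcal L}$ over $\mathcal W$. Its excess risk is at most $3B/\sqrt n+\tau$.

Let $\Pi$ have density proportional to the supremum over $w\in\mathcal W$ of the $N(w,\tau^2I)$ densities, with normalizing constant $Z$. Then $\mathrm{KL}(Q_S\|\Pi)\le\log Z$. Vitale [1996] proved that, for every compact set $A$,

$$\mathbb E\exp\sup_{a\in A}\big(\langle g,a\rangle-|a|^2/2\big)\le\exp\mathbb E\sup_{a\in A}\langle g,a\rangle.$$

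For $A=\mathcal W/\tau$, the left side is $Z$. So (6) gives $\log Z\le\sqrt{2d}/\alpha$.

*Upper bound for mutual information.* Apply Theorem 1 with $\rho=\sqrt d/(\alpha^3n^2)$. The output laws on neighbors have relative entropy at most $\rho$. Since the examples $S_i$ are independent,

$$I(S;f)\le\sum_iI(S_i;f\mid S_{-i})\le n\rho.$$

*The hard problem.* Use the construction of Section 3.3 with $\beta=1$ and $t=\lceil C'\alpha\sqrt d\log^2d\rceil$. Take $C'$ large, and then take the constant $c$ in the range of $\alpha$ small. This ensures $t_0\le t\le\sqrt d$ and $\alpha B\le b/2$. So Lemma 6 applies.

*Lower bound for a fixed prior.* Let $T$ count the blocks with $\psi_r\in G_{h,r}$. Suppose first that $f$ is drawn from $\Pi$, independently of $\psi$. Then (7) and the independence of the blocks give $\mathbb Ee^{tT/2}\le(1+16e^{-t/2})^k\le e^k$.

Under the learner's law, $\mathbb ET\ge5k/16$. By convexity of relative entropy, data processing and the Donsker–Varadhan inequality,

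$$\mathbb E\,\mathrm{KL}(Q_S\|\Pi)\ge\frac{5kt}{32}-k\ge\frac{cd}t\ge\frac{c\sqrt d}{\alpha\log^2d}.$$

*Lower bound for mutual information.* Fix $\psi$. Let $\mathbf r=(r_i)$ be the block assignments, and let $n_r$ be the number of examples in block $r$. For nonempty blocks, set $\Xi_r=n_r^{-1/2}\sum_{i:r_i=r}\xi_i$. Given $\mathbf r$, the vector $\Xi=(\Xi_r)$ is standard Gaussian.

Any law with mean $a$ has relative entropy at least $|a|^2/2$ from the standard Gaussian. Therefore

$$\mathbb E\sum_r\big|\mathbb E[\Xi_r\mid h,\mathbf r]\big|^2\le2I(\Xi;h\mid\mathbf r)\le2I(S;f).$$

By (8), Jensen's inequality and Cauchy–Schwarz,

$$\sum_{r,h}|\nabla_{\psi_r}q_h(\psi)|\le\frac1\eta\,\mathbb E\sum_r\sqrt{n_r}\,\big|\mathbb E[\Xi_r\mid h,\mathbf r]\big|\le\frac1\eta\sqrt{2nI(S;f)}.$$

Averaging over $\psi$ and applying Lemma 6 gives

$$\sup_PI(S;f)\ge\frac{c_1^2\eta^2k^2t}{2n}\ge\frac{cd^2}{nt^3\log^2d}\ge\frac{c\sqrt d}{\alpha^3n\log^8d}.\qquad\square$$
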